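# How many functions must a pure counterexample remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order symbolic execution refutes a contract by synthesizing a pure client that gets the module blamed. Such a client receives functions from the module and may have to keep some of them inside the closures it hands back. We ask how many. The *memory* of a counterexample is the largest number of separately allocated contract wrappers that one such closure captures. We study it in a pure, untyped, call-by-value calculus, for contracts built from `int?` and `→`. Modules may diverge, and clients are arbitrary programs.

We determine the worst-case memory of every such contract exactly. Up to order four it is finite and is found by counting arguments in the contract. From order five on it is infinite. At one fixed contract of order five, every natural number is the exact memory needed by some module. At every contract of order at least five, no computable function of the module's size bounds the memory needed. This holds even for modules with no arithmetic and no recursion other than a divergent constant.

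Hence no family of function shapes with bounded capture is complete for counterexample generation in this calculus. The main lower bound comes from a protocol by which a stateless module authenticates functions that it issued earlier. The protocol also gives a short proof of a call-by-value analogue of Loader's undecidability theorem.

## 1 Counterexamples and their closures

A counterexample to a higher-order contract (Findler and Felleisen 2002) is a program, so a tool that searches for one must decide which programs to try. Nguyễn, Tobin-Hochstadt, and Van Horn (2015) propose a very small search space. Their unknown functions are refined into a handful of shapes whose holes stand for closed values. A closure built from these shapes holds at most one of the module's functions. You, Findler, and Dimoulas (2021) use a much larger space, in which a generated function may use every variable in scope, and prove their search complete.

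There is a wide gap between one function and every function in scope. Perhaps two are enough, or one for each arrow in the contract, or some number that can be computed from the module. We settle this question for *simple* contracts, those built from `int?` and `→`. Contract monitoring supplies the unit of measurement: each function that crosses the module boundary gets a wrapper, so we can count the wrappers in a closure without assuming anything about how the client is written.

**An exact formula:** Suppose the module takes an argument with contract $\sigma$. If $\sigma$ has order at most two, a counterexample may need to remember all of $\sigma$'s functional arguments except one in final position. If $\sigma$ has order three, it may need all of them. Nothing more is needed when every argument of the module has order at most three. If some argument has order four or more, there is no bound (Theorem 1).

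**A strict hierarchy at one contract:** For every $k$, some module with contract

```
((((int? → int?) → int?) → int?) → int?) → int?
```

has a counterexample of memory $k$ and none of smaller memory (Theorem 2). The lower bound holds for all pure clients, including those that use recursion, type tests, and unbounded integers.

**No computable bound:** At any simple contract of order at least five, a module without recursion or arithmetic can force its counterexamples to simulate a Turing machine. The memory needed therefore has no computable bound in the size of the module (Theorem 3). In all our lower bounds, the module may answer a wrong move by diverging.

## 2 Worked examples

### *2.1 Two locks and a late key*

In the following module, `check` diverges unless its argument is true.

```
(define (lock u t)
  (λ (y) (check (= y u)) t))

(m : ((int? → int?) → (int? → int?) → int? → int?) → int?)
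(define (m g)
  (for* ([u '(1 2)] [t1 '(0 1)] [t2 '(0 1)])
    (check (= (((g (lock u t1)) (lock u t2)) u)
              (+ t1 t1 t2))))
  (/ 1 0))
```

The division is reached when `g` is

```
(λ (f1) (λ (f2) (λ (u) (+ (f1 u) (f1 u) (f2 u)))))
```

The innermost closure holds both locks, and this is unavoidable. A single pure `g` must pass all eight tests, so it does not know which test it is taking. Any key it guesses diverges in some test. It must therefore carry both locks, unopened, until the key arrives.

We call each test a *world*. Running one function in many worlds lets a module keep secrets from a client that knows its source code.

### *2.2 Authenticating a function*

The previous example needs a longer contract for each additional lock. At a fixed contract, the client must instead collect functions through nested calls.

The module gives the client a *referee*. The client calls the referee on a *handler*, and the referee calls the handler on a *token*. From inside that call the client can call the referee again, with a new handler that captures the token. Each token contains a letter $c$.

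The referee has no state, so it cannot recall which tokens it has issued. It learns a token's letter from the client in two calls:

1. It gives the handler a master key, which reveals the letter of any token. The handler claims a letter $c$.
2. It gives the handler a second key, $\pi(c)$, and demands a secret bit. A token containing $c'$ reveals this bit on the key $\pi(c')$, and diverges on a wrong key.

In the first call the handler can read every token it holds and may lie. Because it is pure, it has forgotten all this in the second call. There it must pick a token blindly, and the key must fit in every world. The worlds range over all maps $\pi$, so the token must really contain $c$. Moreover, the handler must pick the same variable whatever the tokens contain. This lets a finite referee supervise an arbitrarily long computation.

## 3 A language with counted proxies

### 3.1 Syntax and semantics

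We use the concrete part of the calculus $\lambda_C$ of Nguyễn et al. (2015), with two parties and simple contracts.

$$
\begin{aligned}
E &::= n \mid X \mid \lambda X.E \mid (E\,E)^\ell \mid (O\,\vec E)^\ell \mid \mathsf{if}\,E\,E\,E \mid \mathsf{blame}^\ell\\
\ell &::= \mathsf{mod} \mid \mathsf{cli}
\qquad\qquad
\tau,\sigma,\alpha,\beta ::= \mathsf{int} \mid \sigma\to\tau
\end{aligned}
$$

Evaluation is deterministic, call-by-value, and left to right. The operations $O$ are type tests and integer operations. Misusing an application or operation blames its label, and blame aborts the run. There is no state, no control operator, and no equality on functions. An expression *returns* if it evaluates to a value. We write $\Omega$ for a divergent expression and $\mathsf{check}\,E$ for $\mathsf{if}\,E\,0\,\Omega$.

The order of a contract is given by $\mathrm{ord}(\mathsf{int})=0$ and $\mathrm{ord}(\sigma\to\tau)=\max(\mathrm{ord}(\sigma)+1,\mathrm{ord}(\tau))$. We put $\kappa_0=\mathsf{int}$ and $\kappa_{i+1}=\kappa_i\to\mathsf{int}$.

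The monitor $\uparrow_\tau$ guards values passing from module to client, and $\downarrow_\tau$ guards the other direction. For a function $V$ and an integer $n$:

$$
\begin{aligned}
\uparrow_{\mathsf{int}} n &\longmapsto n &
\uparrow_{\sigma\to\tau} V &\longmapsto \langle\lambda X.\uparrow_\tau (V\,(\downarrow_\sigma X))\rangle_a \quad (a \text{ fresh})\\
\downarrow_{\mathsf{int}} n &\longmapsto n &
\downarrow_{\sigma\to\tau} V &\longmapsto \lambda X.\downarrow_\tau (V\,(\uparrow_\sigma X))
\end{aligned}
$$

On a value of the wrong kind, $\uparrow$ blames $\mathsf{mod}$ and $\downarrow$ blames $\mathsf{cli}$. These are the usual rules, except that we mark the wrapper of a module function with a serial number $a$ and call it a *proxy*. The mark has no effect on evaluation.

Either party may also use *private* monitors, which reduce in the same way but blame their owner and create no proxies. These are definable with type tests. We write $E^\circ$ for $E$ with marks erased, monitors made private, and every label changed to $\mathsf{cli}$. It reduces in step with $E$.

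A *module* $M$ is a closed value labelled $\mathsf{mod}$ throughout, and a *client* $C$ is one labelled $\mathsf{cli}$. Neither contains proxies or boundary monitors. The client is a *counterexample* for $M$ at $\tau$ if $C\,(\uparrow_\tau M)\longmapsto^\star\mathsf{blame}^{\mathsf{mod}}$, and $M$ is then *refutable*.

A module is *finite* if it is simply typed at its contract, with $\Omega$ and $\mathsf{blame}$ as constants of every type, and its only operations are type tests and equality with integer literals.

### 3.2 Memory

A function $V$ is *handed over* when a run reduces $\downarrow_{\sigma\to\tau}V$. Its *load* is the number of distinct serial numbers on the outermost proxies in $V$. A proxy counts however deeply it is buried in the client's own closures, so packing proxies into a pair saves nothing.

*Definition 1* (*Memory*)
The memory of a counterexample is the largest load of a function handed over in its run, or 0 if there is none. For a refutable module, $\mathrm{mem}(M,\tau)$ is the least memory of a counterexample. Finally, $\mathrm{mem}(\tau)$ is the supremum of $\mathrm{mem}(M,\tau)$ over all modules refutable at $\tau$.

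For $\sigma=\alpha_1\to\dots\to\alpha_m\to\mathsf{int}$, define

$$
d(\sigma)=\begin{cases}
\#\{j<m : \alpha_j\ne\mathsf{int}\} & \text{if } \mathrm{ord}(\sigma)\le 2,\\
\#\{j\le m : \alpha_j\ne\mathsf{int}\} & \text{if } \mathrm{ord}(\sigma)=3,\\
\infty & \text{if } \mathrm{ord}(\sigma)\ge 4.
\end{cases}
$$

The rest of this section shows that $d$ determines memory. We prove the central lemma in place and give the other proofs in the appendix.

### 3.3 Upper bounds at low orders

Let $\tau=\sigma_1\to\dots\to\sigma_n\to\mathsf{int}$. A client need not remember the module itself, because it can use a copy. Nor need it remember a function returned by a proxy, because it can repeat the call.

*Lemma 1* (*Closed arguments*)
If $M$ is refutable at $\tau$, then $(\uparrow_\tau M)\,G_1\cdots G_l\longmapsto^\star\mathsf{blame}^{\mathsf{mod}}$ for some $l\le n$ and closed, proxy-free client values $G_i$.

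*Lemma 2* (*Recomputation*)
If $\mathrm{ord}(\tau)\le4$, then $\mathrm{mem}(\tau)\le\max_i d(\sigma_i)$, where the empty maximum is 0.

### 3.4 Test modules

Our lower bounds use modules of one form. Take a finite set of worlds $w$, each with closed, well-typed, blame-free arguments $\vec V_w$ and an expected integer $o_w$. The *test module* is

$$\lambda G.\ \big(\mathsf{check}\,(G\,\vec V_w=o_w)\text{ for each } w\big);\ \mathsf{blame}^{\mathsf{mod}}.$$

A counterexample must at some point supply a value $G$ that passes every test. This $G$ may contain proxies from earlier calls. Those are the same in every world, so we treat them as part of its code.

We analyze $G$ by *open evaluation*. Proxies that depend on the current world are represented by free variables, which type tests and conditionals treat as functions. Evaluation proceeds until a variable is applied. Functions can be told apart only by applying them, so every instance of the open expression follows the same steps.

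Every function exported by our test modules is closed module code, so no proxy contains another. Consequently, *if an instance of an open value is handed over, its load is at least the number of free variables of that value*. Here distinct variables stand for distinct crossings of the boundary.

*Lemma 3* (*Lower bounds at low orders*)
Let $k\ge1$. Suppose $\sigma$ has either

- (a) $k$ arguments $\kappa_1$ followed by one argument $\mathsf{int}$, or
- (b) one argument $\kappa_2$ and $k-1$ arguments $\kappa_1$, in any order.

Then some refutable finite module has $\mathrm{mem}(M,\sigma\to\mathsf{int})\ge k$.

To move lower bounds between contracts, define $\trianglelefteq$ inductively:

$$
\mathsf{int}\trianglelefteq\mathsf{int}
\qquad
\frac{\alpha\trianglelefteq\beta_2}{\alpha\trianglelefteq\beta_1\to\beta_2}
\qquad
\frac{\alpha_1\trianglelefteq\beta_1\quad\alpha_2\trianglelefteq\beta_2}{\alpha_1\to\alpha_2\trianglelefteq\beta_1\to\beta_2}
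$$

By induction on $i$, we have $\kappa_i\trianglelefteq\tau$ whenever $\mathrm{ord}(\tau)\ge i$.

*Lemma 4* (*Transfer*)
If $\tau_0\trianglelefteq\tau$, a finite module $M_0$ at $\tau_0$ can be effectively turned into a finite module $M$ at $\tau$. The module $M$ is refutable exactly when $M_0$ is, and then $\mathrm{mem}(M,\tau)\ge\mathrm{mem}(M_0,\tau_0)$.

### 3.5 Table games

A *game* $\Gamma$ consists of a finite nonempty alphabet $A$ and finitely many rules. A rule $r$ of arity $a\ge0$ is a partial function from $A^a$ to subsets of $A$.

A position is a *table* $T\subseteq A^n$, a set of rows with $n$ columns. Play starts from $T_0=\{\varepsilon\}$, which has one empty row. A *move* chooses a rule $r$ and columns $i_1,\dots,i_a$. It is legal if $r(\rho_{i_1},\dots,\rho_{i_a})$ is defined for every row $\rho\in T$, and it leads to

$$\{\rho c : \rho\in T,\ c\in r(\rho_{i_1},\dots,\rho_{i_a})\}\subseteq A^{n+1}.$$

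A *win* is a sequence of legal moves that ends on first reaching an empty table. Column $i\le n$ is *live at time $n$* if a move after the $n$th uses it. The *width* of a win is the largest number of columns live at one time. We write $\mathrm{width}(\Gamma)$ for the least width of a win.

*Lemma 5* (*Narrow wins are short*)
A game with a win of width at most $k$ has a win of at most $(k+1)2^{|A|^k}$ moves.

*Lemma 6* (*Games simulate machines*)
From a Turing machine $Z$ one can compute a game $\Gamma_Z$ that has a win exactly when $Z$ halts on the blank tape. Every win has at least as many moves as $Z$ takes steps.

### 3.6 From games to modules

Fix a game $\Gamma$ and identify its letters and rules with integers. A world is a tuple

$$w=(s,t,u,\pi),\qquad s,t\in\{0,1\},\quad u\in\{3,4\},\quad \pi:A\to\{1,2\},$$

and every such tuple is a world. Here $s$ is the answer the client must obtain, $t$ is the authentication bit, and $u$ is the master key.

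Choose distinct nonzero integers $\mathit{rule}$ and $\mathit{ask}(j,y)$, for $j$ up to the largest arity and $y\in\{1,2,3,4\}$. The referee sends the message $n$ as the constant function $\overline n=\lambda\_.\,n$, written `say n` below.

```
tok_w(c) = λY. if Y = 0 then 0
               else if Y = u then c
               else (check (Y = π(c)); t)

F_w = λH. let r = H (say rule);
          check (r is a rule);
          for j = 1, ..., arity(r):
              let c_j = H (say ask(j, u));
              check (c_j ∈ A);
              check (H (say ask(j, π(c_j))) = t);
          check (r(c_1, ..., c_a) is defined);
          for c ∈ r(c_1, ..., c_a):
              check (H tok_w(c) = s);
          s
```

Tokens have type $\kappa_1$, handlers $\kappa_2$, and referees $\kappa_3$. Let $M_\Gamma$ be the test module that checks $G\,F_w=s$ in every world. All loops and lookups unfold into finite case analyses, so $M_\Gamma$ is a finite module at $\kappa_5$.

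A *situation* is a world $w$ together with a row $\rho\in A^n$. It instantiates the variable $F$ by a proxy of $F_w$, and each $X_i$ by a proxy of $\mathrm{tok}_w(\rho_i)$. Given tables $T^0,T^1\subseteq A^n$, the situations *over* them are all $(w,\rho)$ with $\rho\in T^s$, where $s$ is the first component of $w$. An open value $H$ *works* over $T^0,T^1$ if $F\,H$ returns in all these situations. We keep two tables because a client that has learned $s$ may let its moves depend on $s$.

A *probe* is a call $X_i\,V$ with $V\neq0$. It returns only if $V=u$ or $V=\pi(\rho_i)$. The *$s$-blind evaluation* of an expression is its open evaluation, continued by answering every call $F\,V$ with $s$ and every call $X_i\,0$ with 0. It stops at a result or at the first probe.

The referee $F_w$ can return only $s$. So if an expression returns in some situation, its $s$-blind evaluation stops, and the real evaluation follows it up to that point.

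*Lemma 7* (*Handlers make legal moves*)
Let $H$ work over nonempty tables $T^0,T^1\subseteq A^n$.

1. For each $s$ there is a legal move from $T^s$ to a table $U^s$ that uses only columns $i$ with $X_i$ free in $H$.
2. If $U^0$ and $U^1$ are both nonempty, some $H'$ with $\mathrm{FV}(H')\subseteq\mathrm{FV}(H)\cup\{X_{n+1}\}$ works over $U^0,U^1$. For each situation $(w,\rho c)$ over these tables, the call $F\,H'$ occurs strictly inside the call $F\,H$ in situation $(w,\rho)$.

*Proof*
Fix $s$. In every situation over the tables, the referee returns, so all its calls return and all its checks pass.

*The rule depends only on $s$.* Suppose the blind evaluation of $H\,\overline{\mathit{rule}}$ stops at a probe $X_i\,V$. Choose any $\rho\in T^s$, and then $u\ne V$ and $\pi$ with $\pi(\rho_i)\ne V$. In that situation the probe does not return, a contradiction. So blind evaluation returns a rule $r$, the same in every situation with this $s$.

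*The claimed letters do not depend on $\pi$ or $t$.* Fix an argument position $j$ of $r$, a master key $u$, and $\rho\in T^s$. Evaluate $H\,\overline{\mathit{ask}(j,u)}$ blindly, but also answer each probe $X_i\,u$ with $\rho_i$. This evaluation is independent of $\pi$ and $t$. It reaches no other probe, since that probe would fail for a suitable $\pi$. Its result $c_j(u,\rho)$ is therefore the letter claimed for every $\pi$ and $t$.

*The claims come from one fixed column.* Consider the blind evaluation of $H\,\overline{\mathit{ask}(j,1)}$, which depends only on $s$ and $j$. Take any $u$ and $\rho\in T^s$, and put $c=c_j(u,\rho)$. For both values of $t$ and every $\pi$ with $\pi(c)=1$, the referee makes this call and receives $t$. Blind evaluation cannot return both values, so it stops at a probe $X_i\,V$, where $i$ and $V$ depend only on $s$ and $j$.

This probe returns in all the situations just described. Since both values of $u$ occur, $V$ is neither 3 nor 4. Hence

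$$V=\pi(\rho_i)\quad\text{for every }\pi\text{ with }\pi(c)=1.$$

If $\rho_i\ne c$, the right side takes two values. Thus $c_j(u,\rho)=\rho_i$ for all $u$ and all $\rho\in T^s$. Put $i_j=i$. The variable $X_{i_j}$ is free in $H$, because the evaluation applied it.

The referee's definedness check now says that $(r,i_1,\dots,i_a)$ is legal on $T^s$. This proves part 1.

*The next handler.* The referee's last loop evaluates $H\,X_{n+1}$ in every situation over $U^0,U^1$ and receives $s$. If both tables are nonempty, the argument used for the rule shows that neither blind evaluation of $H\,X_{n+1}$ reaches a probe. So the 0-blind evaluation returns 0 and the 1-blind evaluation returns 1. They coincide until $F$ is first called, so they share a first call $F\,H'$. This call is made, and returns, in every situation over $U^0,U^1$. Evaluation introduces no free variables, which gives the stated inclusion. □

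*Lemma 8* (*Memory is width, up to one*)
$M_\Gamma$ is refutable at $\kappa_5$ exactly when $\Gamma$ has a win. In that case

$$\mathrm{width}(\Gamma)\le\mathrm{mem}(M_\Gamma,\kappa_5)\le\mathrm{width}(\Gamma)+1.$$

### 3.7 The memory of a contract

The following theorems concern the pure calculus and simple contracts of section 3.1.

*Theorem 1* (*Exact memory of simple contracts*)
For $\tau=\sigma_1\to\dots\to\sigma_n\to\mathsf{int}$,

$$\mathrm{mem}(\tau)=\max_i d(\sigma_i).$$

In particular, $\mathrm{mem}(\tau)$ is finite exactly when $\mathrm{ord}(\tau)\le4$.

*Theorem 2* (*Strict hierarchy*)
For every $k\ge0$ there is a refutable finite module $M$ with $\mathrm{mem}(M,\kappa_5)=k$.

*Theorem 3* (*No computable bound*)
Let $\mathrm{ord}(\tau)\ge5$. No total computable function $b$ satisfies $\mathrm{mem}(M,\tau)\le b(|M|)$ for all refutable finite modules $M$, where $|M|$ is the size of $M$. Refutability of finite modules at $\tau$ is undecidable.

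## 4 Consequences and limitations

### *4.1 Counterexample search*

The rule *Apply-Unknown* of Nguyễn et al. (2015, §3.2.3) generates closed values $U$. Once its choices are fixed, such a function maps an integer argument through a table of closed values. It maps a functional argument $X$ to one of

$$(U_f\,(X\,U_x))\,X,\qquad \lambda Y.\,(U_g\,X)\,Y,\qquad U_a.$$

Call a value *small* if it is such a $U$, or is $\lambda Y.(U\,P)\,Y$ for a proxy $P$. By induction on evaluation, a small function applied to an integer or proxy passes only small values to proxies and returns only small values. These clients therefore have memory at most 1.

By Theorem 1 they miss counterexamples at every simple contract with $\mathrm{mem}(\tau)\ge2$, including the one in section 2.1. This contradicts the relative completeness claimed for the rule. Adding shapes cannot repair it at $\kappa_5$ while capture stays bounded (Theorem 2), even if the bound is computed from the module (Theorem 3). Up to order four, on the other hand, a search loses no refutable module by discarding clients that exceed the bound of Theorem 1.

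### *4.2 Limitations*

Our lower bounds use divergence in the module and purity of the client. We make no claim about terminating modules, or about clients with state or control operators. The upper bound does not cover dependent or recursive contracts.

Memory counts allocations of proxies. In Theorem 2 the $k$ tokens also behave differently from one another. In Theorem 3 many of the proxies wrap equal functions, since a finite referee has only finitely many tokens. The client must keep them separately because it cannot tell which are equal.

## 5 Related work

**Higher-order counterexamples:** Nguyễn and Van Horn (2015) and Nguyễn et al. (2015) introduced the refinement of unknown functions into shapes. To our knowledge, You et al. (2021) first reported that those rules miss counterexamples, and we claim no novelty for that observation. Their complete tester lets canonical functions use all variables in scope. Our results say how much of that scope any complete method needs.

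**Knowledge in bisimulations:** Koutavas, Lin, and Tzevelekos (2023) show by examples that a normal-form bisimulation for call-by-value PCF must let the context retain received functions and put them into functions of its own. Their examples retain one or two functions. We obtain the exact number for each simple contract.

**Undecidability:** Loader (2001) proved that finitary PCF is undecidable, and Ong and Tzevelekos (2009) studied the corresponding undecidability of contextual reachability. The undecidability in Theorem 3 is a call-by-value counterpart of these results. Our reduction does not use them, and its purpose is to preserve memory to within one.

**Counting variables:** Joly (2001) characterized the simple types whose closed normal $\lambda$-terms can be written with boundedly many variable names. This is the closest analogue of Theorem 1 that we know. It concerns all terms of the pure calculus up to conversion. We need only one successful client, and must exclude every alternative that uses conditionals, arithmetic, or recursion. Longley (2018) proves a strict hierarchy in PCF for a different resource, the type level of recursion.

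**Tables and provers:** Letting parallel cases act as tape cells, with variables marking positions, is an idea from undecidability proofs for intersection-type inhabitation (Urzyczyn 2009). Checking one answer against a second, isolated query comes from multi-prover proofs (Ben-Or et al. 1988). Here purity provides the isolation. Lemma 1 is a version of Milner's (1977) context lemma.

## 6 Conclusions and perspective

For simple contracts in a pure language, the contract alone bounds what a counterexample must remember up to order four. At order five, even the size of a finite module gives no computable bound.

The authentication protocol may have other uses, since it lets a stateless component issue capabilities that a pure client cannot forge. Dependent contracts are a natural next case, because they can themselves oblige a client to retain functions.

## A Proofs

*Lemma 1* (*Closed arguments*)

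*Proof*
Suppose no application $(\uparrow_\tau M)\,G_1\cdots G_l$ of the stated form blames $\mathsf{mod}$. Call the results of these applications *spine values*. We show that no expression consisting of client code with spine values substituted into it blames $\mathsf{mod}$. After one step $C\,(\uparrow_\tau M)$ has this form, so $M$ is not refutable.

Take an offending expression with the shortest reduction. Unless its next step applies a spine proxy, that step yields a shorter offender. So it is $\mathcal E[P\,V]$, for an evaluation context $\mathcal E$ and a spine proxy $P$. Labels do not influence reduction, and the final blame descends from one occurrence of a labelled construct or monitor in this expression.

- If that occurrence is outside the displayed $P$, then $\mathcal E[P^\circ\,V]$ still blames $\mathsf{mod}$ in the same number of steps. Taking one step gives a shorter offender.
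- If it is inside $P$, then $\mathcal E^\circ[P\,V^\circ]$ still blames $\mathsf{mod}$ in the same number of steps. By assumption $P\,V^\circ$ does not blame $\mathsf{mod}$, so it returns a spine value $P'$. Then $\mathcal E^\circ[P']$ is a shorter offender. □

*Lemma 2* (*Recomputation*)

*Proof*
A *path* $Q$ is a proxy applied to zero or more values. If the contract remaining after these arguments is $\alpha\to\beta$, define

$$
\mathrm{redo}(Q)=\begin{cases}\lambda Y.\,Q\,Y&\text{if }\beta=\mathsf{int},\\ \lambda Y.\,(Q\,Y;\ \mathrm{redo}(Q\,Y))&\text{otherwise.}\end{cases}
$$

Put $\mathrm{wrap}_{\mathsf{int}}(V)=V$ and

$$\mathrm{wrap}_{\alpha\to\sigma}(V)=\lambda X.\ \mathsf{let}\ Z=V\,\mathrm{redo}(X)\ \mathsf{in}\ \mathrm{wrap}_\sigma(Z),$$

reading $\mathrm{redo}(X)$ as $X$ when $\alpha=\mathsf{int}$. Take $G_1,\dots,G_l$ from Lemma 1. The new client applies the module to the values $\mathrm{wrap}_{\sigma_i}(G_i)$.

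*It is a counterexample.* The original run does not blame the client, so each $G_i$ produces functions wherever its contract requires them. Apart from administrative steps, the only change is that $G_i$ and its partial applications receive $\mathrm{redo}(P)$ in place of a proxy $P$.

Ignore marks, and let $\sim$ be the least relation compatible with all expression forms such that $V\sim\mathrm{redo}(Q)$ whenever the closed path $Q$ returns a function $V'$ with $V\sim V'$. It is preserved by substitution of related values. Related closed values are equal integers or both functions.

We claim that if $E\sim E'$ and $E$ returns or blames, then $E'$ returns a related value or blames the same party. Use induction on the length of evaluation, and then on the derivation of $\sim$. The only case that does not follow directly from compatibility is $V\,W\sim\mathrm{redo}(Q)\,W'$, where $Q$ returns $V'$ and $V\sim V'$. By the inner induction, $V'\,W'$ matches $V\,W$, and hence so does $Q\,W'$. An integer or blame is passed on unchanged. A function is replaced by $\mathrm{redo}(Q\,W')$, which is related to the original result by definition. This proves the claim.

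*Its memory is bounded.* Let $\sigma_i=\alpha_1\to\dots\to\alpha_m\to\mathsf{int}$, so each $\alpha_j$ has order at most two. Besides the closed value $\mathrm{wrap}_{\sigma_i}(G_i)$, the functions handed over on behalf of $G_i$ are

1. its wrapped partial applications to fewer than $m$ arguments, and
2. first-order arguments of paths, and their partial applications.

Functions of the second kind receive only integers. A proxy returned while evaluating a path is immediately applied or discarded, and is never stored in a closure. So the only outermost proxies in any of these functions are the arguments of the single chain of calls to $G_i$ that created it. There are at most $\#\{j\le m:\alpha_j\ne\mathsf{int}\}$ of them.

If $\mathrm{ord}(\sigma_i)\le2$, paths take only integers and the second kind does not occur. A function of the first kind has not yet received argument $m$. In both cases the load is at most $d(\sigma_i)$. □

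*Lemma 3* (*Lower bounds at low orders*)

*Proof*
Worlds choose $u\in\{1,2\}$ and bits $s,t_1,\dots,t_k$ independently. Let $[\vec t\,]$ be the integer with binary digits $\vec t$, and let $f_i=\lambda Y.\,(\mathsf{check}\,(Y=u);\ t_i)$.

(a) Test $G\,f_1\cdots f_k\,u=[\vec t\,]$. A client passes by applying each $f_i$ to the last argument.

Suppose $G$ passes. Open evaluation of $G\,X_1\cdots X_k$ cannot apply an $X_i$, since that call would fail to return for some $u$. So it returns an open value $K$, which is handed over. If $X_i$ were not free in $K$, then $K\,u$ would give the same result in two worlds differing only in $t_i$. Hence the load is at least $k$.

(b) Let $\kappa_2$ be in position $q$. Replace $f_q$ by

$$
\begin{aligned}
f_q=\lambda K.\ &\mathsf{let}\ Y=K\,0\ \mathsf{in}\\
&\mathsf{if}\ Y=u\ \mathsf{then}\ t_q\ \mathsf{else}\ \big(\mathsf{check}\,(Y=0);\ \mathsf{check}\,(K\,u=[\vec t\,]);\ s\big)
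\end{aligned}
$$

and test $G\,f_1\cdots f_k=s$. A client passes by returning $f_q\,K$, where $K\,0=0$. For $Y\neq0$, the call $K\,Y$ assembles $[\vec t\,]$ from $f_q\,(\lambda\_.Y)$ and the values $f_i\,Y$ with $i\ne q$.

Suppose $G$ passes. Consider a test up to the first moment at which a call $K\,0$ made by $f_q$ returns. As in (a), no other $f_i$ is called before then, so this part of the evaluation is independent of the world. The moment exists because the final result depends on $s$. Thus $K$ is the same open value, and $Y$ the same integer, in every world. Since both values of $u$ occur, $Y=0$. Therefore $K\,u$ returns $[\vec t\,]$ in every world.

Suppose $X_i$ is not free in $K$, and compare two worlds differing only in $t_i$. If $i=q$, the two instances of $K\,u$ are identical. Otherwise they differ only in the constant $[\vec t\,]$ inside $f_q$, which is used only in a check. Both evaluations return, so all these checks pass and the evaluations proceed in step. Either way the results are equal, a contradiction. Hence the load of $K$ is at least $k$. □

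*Lemma 4* (*Transfer*)

*Proof*
Let $z_{\mathsf{int}}=0$ and $z_{\alpha\to\beta}=\lambda\_.\,z_\beta$. For $\alpha\trianglelefteq\beta$, define adapters $e:\alpha\to\beta$ and $p:\beta\to\alpha$ by the derivation. For the axiom both are the identity. For the other two rules, respectively:

$$
\begin{aligned}
e\,V&=\lambda\_.\,e'\,V, & p\,V&=p'\,(V\,z_{\beta_1}),\\
e\,V&=\lambda Y.\,e_2\,(V\,(p_1\,Y)), & p\,V&=\lambda X.\,p_2\,(V\,(e_1\,X)).
\end{aligned}
$$

Let $M$ be the value of $e$ applied to $M_0$ under a private monitor for $\tau_0$.

By induction, $p\,(e\,V)=V$ in the simply typed call-by-value $\beta\eta$-theory. Monitors between well-typed expressions are just $\eta$-expansions. So a counterexample for $M_0$ gives one for $M$: apply $p$, guard the result with a private $\tau_0$ monitor, and pass it to the old counterexample.

Conversely, let $C$ be a counterexample for $M$. Its run has an outer monitor for $\tau$ and an inner one for $\tau_0$. The outer monitor admits only well-typed values and $M$ is well typed, so the blame comes from an explicit $\mathsf{blame}$ in $M_0$. Now regard the inner monitor as the boundary and everything outside it as client code. The same run is then the run of a counterexample for $M_0$.

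Each function handed over at the inner boundary has the form $\lambda X.\,p_2\,(W\,(e_1\,X))$, where $W$ wraps one value $V$ handed over at the outer boundary. Inner proxies occur in $V$ only inside outer proxies. Each outer proxy wraps a default value $z$, or the result of an adapter $e$ on one integer or one inner proxy. So it contains at most one outermost inner proxy, and the inner load is at most the outer load of $V$. □

*Lemma 5* (*Narrow wins are short*)

*Proof*
Take a shortest win of width at most $k$. Before each move, record the projection of the table onto its live columns, in increasing order. This is a nonempty subset of $A^j$ for some $j\le k$, so there are at most $(k+1)2^{|A|^k}$ possible records.

Suppose the records at times $n<n'$ agree. Delete moves $n+1,\dots,n'$. In later moves, replace the columns live at $n'$ by the corresponding columns live at $n$, and renumber the columns created afterwards. Legality of those moves and emptiness of the resulting tables depend only on the record. We obtain a shorter win of width at most $k$, a contradiction. □

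*Lemma 6* (*Games simulate machines*)

*Proof*
We take machines to be deterministic, with cells indexed by $\mathbb N$. The head moves at every step and never leaves the tape, and the halting state has no transitions. A configuration is a function $\mathbb N\to\Delta$, where a letter of $\Delta$ is a tape symbol, possibly paired with the state. Transitions are finitely many rewrites $ab\to a'b'$ of adjacent cells, with exactly one of $a,b$ carrying the state.

Let $A=\Delta\uplus\{\mathsf{lt},\mathsf{at},\mathsf{gt}\}$. The rules follow, with one *step* rule for each rewrite. Here $z$ ranges over $\Delta$, and unlisted cases are undefined.

| Rule | Arguments | Result |
|---|---|---|
| first | none | $\{\mathsf{at},\mathsf{gt}\}$ |
| next | $\mathsf{lt}$ or $\mathsf{at}$ | $\{\mathsf{lt}\}$ |
| | $\mathsf{gt}$ | $\{\mathsf{at},\mathsf{gt}\}$ |
| init | $\mathsf{at}$ | {blank with the initial state} |
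| | $\mathsf{gt}$ | {blank} |
| step | $(\mathsf{lt},\mathsf{lt},z)$ or $(\mathsf{gt},\mathsf{gt},z)$ | $\{z\}$ |
| | $(\mathsf{at},\mathsf{lt},a)$ | $\{a'\}$ |
| | $(\mathsf{gt},\mathsf{at},b)$ | $\{b'\}$ |
| halt | $(\mathsf{lt},z)$ or $(\mathsf{gt},z)$ | $\emptyset$ |
| | $(\mathsf{at},z)$, with the halting state in $z$ | $\emptyset$ |

The *cursor* $\mathrm{cur}_p:\mathbb N\to A$ sends $x$ to $\mathsf{lt}$, $\mathsf{at}$, or $\mathsf{gt}$ according as $x<p$, $x=p$, or $x>p$.

*A win implies halting.* Until *halt* is played, we assign each column $i$ a function $g_i:\mathbb N\to A$ such that:

- $(g_1(x),\dots,g_n(x))$ is a row for every $x\in\mathbb N$;
- each $g_i$ is a cursor or a configuration that $Z$ reaches in fewer than $i$ steps.

For *first*, choose $\mathrm{cur}_0$. A legal *next* uses some $\mathrm{cur}_p$, and we choose $\mathrm{cur}_{p+1}$. A legal *init* must use $\mathrm{cur}_0$, and we choose the initial configuration.

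A legal *step* uses $\mathrm{cur}_p$, $\mathrm{cur}_{p'}$, and a configuration $g$. The rows for $x=p$ and $x=p+1$ force $p'=p+1$, $g(p)=a$, and $g(p+1)=b$. We choose the successor of $g$.

The table thus stays nonempty until *halt* is played. That move uses a cursor $\mathrm{cur}_p$ and a configuration, and the row for $x=p$ shows that the configuration is halting. So $Z$ halts in fewer steps than the win has moves.

*Halting implies a win.* Suppose $Z$ halts using only cells $0,\dots,S$. Play *first*, and then *next* $S$ times, each time on the newest column. The rows are now exactly $(\mathrm{cur}_0(x),\dots,\mathrm{cur}_S(x))$ for $0\le x\le S+1$. The remaining rules never split a row. Play *init*, follow the computation with *step* at the appropriate cursors, and finish with *halt*. □

*Lemma 8* (*Memory is width, up to one*)

*Proof*
Take a win with tables $T_0,\dots,T_N$. For $n<N$, let move $n+1$ be $(r,i_1,\dots,i_a)$, and define

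$$
H_n=\lambda X_{n+1}.\ \mathsf{case}\ X_{n+1}\,0\ \mathsf{of}\ \begin{cases}
\mathit{rule}&\Rightarrow r\\
\mathit{ask}(j,y)&\Rightarrow X_{i_j}\,y\\
0&\Rightarrow F\,H_{n+1}.
\end{cases}
$$

In $H_{N-1}$ the last branch is $\Omega$.

By downward induction on $n$, the call $F\,H_n$ returns $s$ in every situation with $\rho\in T_n$. The two questions about position $j$ are answered by $\rho_{i_j}$ and $t$, and the move is legal. Each token issued extends $\rho$ to a row of $T_{n+1}$. For $n=N-1$ no token is issued.

So $\lambda F.\,F\,H_0$ passes all tests. The free variables of $H_n$ are those of the columns live at time $n$, together with $F$ if $n<N-1$. This gives the upper bound.

Conversely, take a counterexample, and let $G$ pass all tests in its run. The two blind evaluations of $G\,F$ return different values, so they share a first call $F\,H_0$. Then $H_0$ works over $\{\varepsilon\},\{\varepsilon\}$.

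Apply Lemma 7 repeatedly. This gives handlers $H_0,H_1,\dots$ and, for each $s$, a sequence of legal moves. Each call $F\,H_{n+1}$ occurs strictly inside a call $F\,H_n$. The longest evaluation among the finitely many situations therefore gets shorter at each stage. So one of the two tables eventually becomes empty, and its sequence of moves is a win.

Suppose column $i$ is live at time $n$ in this win. Then $X_i$ is free in $H_{n'}$ for some $n'\ge n$. Since $i\le n$, the inclusions of Lemma 7 show that it is free in $H_n$. An instance of $H_n$ is handed over during the run, so the memory is at least the width of this win. □

*Theorem 2* (*Strict hierarchy*)

*Proof*
Take $A=\{0,\dots,k\}$. For each $1\le i\le k$, include a rule of arity 0 with result $\{i\}$. Include also a rule of arity $k$, defined only on $(1,\dots,k)$, with result $\emptyset$.

Every win ends by using $k$ distinct columns, so the memory is at least $k$ by Lemma 8. Now consider the win that creates these columns in order and then applies the last rule. Its handler $H_n$ has load $n+1$ for $n<k$. The last handler $H_k$ does not contain $F$ and has load $k$. □

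*Theorem 1* (*Exact memory of simple contracts*)

*Proof*
If $\mathrm{ord}(\tau)\ge5$, then $\kappa_5\trianglelefteq\tau$. Theorem 2 and Lemma 4 give $\mathrm{mem}(\tau)=\infty$.

Otherwise Lemma 2 gives the upper bound. For the lower bound, let $d(\sigma_i)=k\ge1$. Choose $\sigma$ as in Lemma 3(a) if $\mathrm{ord}(\sigma_i)=2$. If $\mathrm{ord}(\sigma_i)=3$, choose it as in Lemma 3(b), matching $\kappa_2$ with an argument of order two. In both cases $\sigma\trianglelefteq\sigma_i$, and hence $(\sigma\to\mathsf{int})\trianglelefteq\tau$. Lemmas 3 and 4 give $\mathrm{mem}(\tau)\ge k$. □

*Theorem 3* (*No computable bound*)

*Proof*
Given a machine $Z$, build $M_{\Gamma_Z}$ and transfer it to a finite module $M$ at $\tau$. By Lemmas 4, 6, and 8, $M$ is refutable exactly when $Z$ halts. This proves undecidability.

Suppose $b$ were a computable bound, and put $k=b(|M|)$. If $Z$ halts, then

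$$\mathrm{width}(\Gamma_Z)\le\mathrm{mem}(M_{\Gamma_Z},\kappa_5)\le\mathrm{mem}(M,\tau)\le k.$$

By Lemmas 5 and 6, $Z$ then halts within $(k+1)2^{|A|^k}$ steps. Running $Z$ for that many steps would decide the halting problem. □
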